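# Ridge-Regularized Entropy Weights Give Optimal Rates for Positive Kernel Quadrature with Random Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel quadrature with $n$ independent random nodes and nonnegative weights that sum to one. The best achievable error is the distance from the mean of a random vector to the convex hull of $n$ copies of it. With signed weights, the error is known to follow the spectrum of the kernel. With convex weights, the best general bound we know of is $O(Mm/n)$ for vectors of norm at most $M$ in dimension $m$, and it has been open whether the spectral rates survive.

We show that they do. The weights come from the entropy dual of a ridge-regularized variational density-ratio estimator, whose optimal value we bound by the degrees of freedom divided by $n$. This gives the optimal rate $M\sqrt m/n$ in dimension $m$, and minimax rates, without logarithmic factors, under any polynomial bound on leverage scores. For every kernel of finite trace, we also construct a sampling density under which convex weights match the known guarantee for signed weights. Under polynomial eigenvalue decay we remove the logarithm from that guarantee.

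## 1 Introduction

Kernel quadrature approximates a probability distribution $p$ by a weighted set of nodes $y_1,\dots,y_n$. Let $\varphi$ be a feature map into a Hilbert space $\mathcal H$, with mean $\mu=\mathbb E_p[\varphi(y)]$. The worst integration error over the unit ball of the associated reproducing kernel Hilbert space (RKHS) is
$$\operatorname{err}(w)=\Big\|\sum_{j=1}^n w_j\varphi(y_j)-\mu\Big\|.$$
For i.i.d. nodes, uniform weights give an error of order $n^{-1/2}$. Least-squares weights can do far better, at a rate set by the eigenvalues of the kernel [1], but they may be negative.

Many applications need *convex* weights, that is, $w_j\geqslant0$ and $\sum_jw_j=1$. The rule is then a probability measure and does not amplify errors in the integrand. Sign constraints are standard in covariate-shift correction [2], black-box importance sampling [3] and subsampling-based quadrature [4]. The best error with convex weights is
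$$D_n=\operatorname{dist}\big(\mu,\operatorname{conv}\{\varphi(y_1),\dots,\varphi(y_n)\}\big).$$
The question addressed here is whether $D_n$ decays as fast as the error with signed weights. Hayakawa [5] recently proved that $D_n=O(Mm/n)$ with high probability when the centered features lie in a ball of radius $M$ in $\mathbb R^m$. This leaves open both the right dependence on $m$ and all rates faster than $1/n$.

Our starting point is the analysis of log-density-ratio estimation in [6]. There, the ridge-regularized variational estimator is studied through a dual problem over convex weights, in which membership in a convex hull is relaxed to an entropy plus a squared residual. For standard Gaussian features, [6] computes the limit of the optimal value. With no signal, a known target mean and small $m/n$, this limit is approximately $m/(2n(1+\tau))$, where $\tau$ is the ridge parameter. This is the ridge degrees of freedom divided by $2n$. We prove that an upper bound of this form holds for non-Gaussian features, in any dimension, and for very small $\tau$. The residual is exactly the quadrature error, so this answers the question.

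**Contributions.** Section 3 bounds the dual value for nodes drawn from $p$, in expectation (Theorem 1) and with high probability (Theorem 2). Section 4 treats an arbitrary kernel of finite trace by changing the sampling density (Theorem 3), and shows that the usual leverage-score density fails for convex weights. Section 5 proves matching lower bounds, which hold even for signed weights, and derives explicit rates.

### 1.1 Related work

**Positive weights.** Besides [5], the rules of [4] have spectral guarantees in the number of retained nodes, but their bounds keep a Monte Carlo term in the size of the random pool. Faster-than-Monte-Carlo bounds appear in [3] under assumptions on the eigenfunctions. Exact integration on an $m$-dimensional space was obtained in [7] from about $3m/\alpha$ samples, with $\alpha$ the Tukey depth of the mean, and in [8] from a number of samples at least quadratic in $m$. For Sobolev spaces on closed manifolds, reweighted random nodes are optimal up to a logarithm [9].

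**Signed weights.** In [1], a squared error $O(\lambda)$ is obtained once $n\gtrsim d\log d$, where $d$ is the maximal ridge leverage score at level $\lambda$. Under leverage-score sampling, $d$ becomes the degrees of freedom; see also [10]. Geometric arguments remove the logarithm for Sobolev spaces [11]. For general kernels, we are not aware of earlier logarithm-free versions of Theorem 1 or Theorem 3(b), even with signed weights.

**Techniques.** Entropy weights are classical in covariate balancing [12], where duality and Rademacher complexities have been used to bound imbalance [13]. Combining contraction with Lewis weights goes back to $L_1$ subspace embeddings [14, 15], and was applied to the logistic loss in [16]. Theorems 2 and 3(a) adapt that strategy. Iterated clipping is used in [17] to compute Kashin representations. The main new step here is to clip along increasing ridge parameters and to control what is left by the Gaussian Poincaré inequality.

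## 2 Problem setup

### 2.1 Model and degrees of freedom

Let $\mathcal H$ be separable and assume $\mathbb E_p\|\varphi(y)\|^2<\infty$. Except in Section 4, the nodes are i.i.d. from $p$. Throughout, $n\geqslant2$. Write $X=\varphi(y)-\mu$, $X_j=\varphi(y_j)-\mu$ and $\Sigma=\mathbb E[X\otimes X]$, which we assume nonzero. For $\lambda>0$, define
$$\operatorname{df}(\lambda)=\operatorname{tr}\big[\Sigma(\Sigma+\lambda I)^{-1}\big],\qquad \operatorname{df}_\infty(\lambda)=\operatorname{ess\,sup}\,\langle X,(\Sigma+\lambda I)^{-1}X\rangle .$$
Both are nonincreasing, and $\operatorname{df}\leqslant\operatorname{df}_\infty$. We center the features because the weights sum to one. If the RKHS contains the constants, $\operatorname{df}_\infty$ is at most a fixed multiple of its uncentered version.

The letter $C$ denotes a universal constant and $C_\gamma$ a constant depending only on $\gamma$. Both may change from line to line.

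### 2.2 Entropy weights

For $\tau>0$, consider the variational problem of [6] with known target mean:
$$V=\max_{\theta\in\mathcal H}\ -\log\Big(\frac1n\sum_{j=1}^ne^{\langle\theta,X_j\rangle}\Big)-\frac\tau2\|\theta\|^2 .$$
Let $\hat\theta$ be the maximizer, and let $\hat w_j\propto e^{\langle\hat\theta,X_j\rangle}$ be normalized to sum to one. Write $\operatorname{KL}(w)=\sum_jw_j\log(nw_j)$. The following duality is the first step in the proof of [6, Theorem 1].

**Proposition 1 (Ridge entropy dual).** *The weights $\hat w$ minimize $\operatorname{KL}(w)+\operatorname{err}(w)^2/(2\tau)$ over convex weights, and the minimum is $V$. In particular,*
$$D_n^2\leqslant\operatorname{err}(\hat w)^2\leqslant2\tau V,\qquad \operatorname{KL}(\hat w)\leqslant V.\tag{1}$$

**Proof.** For any $\theta$ and convex $w$, Jensen's inequality bounds the objective defining $V$ by
$$\operatorname{KL}(w)-\Big\langle\theta,\sum_jw_jX_j\Big\rangle-\frac\tau2\|\theta\|^2\leqslant\operatorname{KL}(w)+\frac{\operatorname{err}(w)^2}{2\tau}.$$
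Both bounds are equalities at $(\hat\theta,\hat w)$, because stationarity gives $\sum_j\hat w_jX_j=-\tau\hat\theta$. ∎

Computing $\hat w$ is thus a convex problem in $n$ variables. It needs only the Gram matrix and the numbers $\langle\mu,\varphi(y_j)\rangle$, as least-squares weights do.

**Reduction to finite dimension.** Project $X$ on the first $m$ eigenvectors of $\Sigma$. This increases neither $\operatorname{df}$ nor $\operatorname{df}_\infty$. By Proposition 1, the value of the projected problem increases to $V$ almost surely as $m\to\infty$. In Lemmas 1 and 2 and in the proofs of Theorems 1 and 2, we therefore take $\mathcal H=\mathbb R^m$ and $\Sigma$ invertible.

### 2.3 Reduction to a Rademacher sum

Let $P$ be the law of $X$, and let $\|\cdot\|_2$ be the norm of $L_2(P)$. Define $S:\mathcal H\to L_2(P)$ by $(S\theta)(x)=\langle\theta,x\rangle$, so that $S^*v=\mathbb E[v(X)X]$ and $S^*S=\Sigma$. The function $\psi(t)=\log\cosh(t/2)$ is nonnegative, even, convex and $\frac12$-Lipschitz. Set
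$$G(\theta)=\mathbb E\,\psi(\langle\theta,X\rangle)+\tau\|\theta\|^2,$$
$$L_n(\theta)=\frac1n\sum_{j=1}^n\langle\theta,X_j\rangle+\frac2n\sum_{i=1}^{\lfloor n/2\rfloor}\psi(\langle\theta,X_{2i-1}-X_{2i}\rangle),$$
and $\Delta_n=\mathbb EL_n-L_n$. Finally, let $Z=\frac1n\sum_j\varepsilon_jX_j$, with independent uniform signs $\varepsilon_j$.

**Lemma 1.**

*(a) The concave function $J(\theta)=-L_n(\theta)-\frac\tau2\|\theta\|^2$ satisfies $V\leqslant\sup J$ and $J\leqslant\Delta_n-G/2$.*

*(b) Let $A$ be $G/2$, or the function equal to $0$ on $\{G\leqslant s\}$ and $+\infty$ elsewhere. Then*
$$\mathbb E\sup_\theta\{\Delta_n(\theta)-A(\theta)\}\leqslant\mathbb E\sup_\theta\{8\langle\theta,Z\rangle-A(\theta)\}.$$

*(c) If $|v|\leqslant\frac12$ and $\rho\in\mathcal H$, then for all $\theta$,*
$$\langle\theta,S^*v+\rho\rangle\leqslant G(\theta)+4\|v\|_2^2+\frac{\|\rho\|^2}{4\tau}.$$

**Proof.** (a) We have $\log\frac{e^a+e^b}2=\frac{a+b}2+\psi(a-b)$. Group the observations in pairs, with a singleton if $n$ is odd. Concavity of the logarithm gives $\log(\frac1n\sum_je^{\langle\theta,X_j\rangle})\geqslant L_n(\theta)$. Since $X$ is centered, Jensen's inequality gives $\mathbb EL_n(\theta)\geqslant\frac23\mathbb E\psi(\langle\theta,X\rangle)$.

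(b) The functional $\Phi(h)=\sup_\theta\{h(\theta)-A(\theta)\}$ is convex. We identify vectors with linear functions. Write $\Delta_n=h_1+h_2$ according to the two sums in $L_n$, so that $\Phi(\Delta_n)\leqslant\frac12\Phi(2h_1)+\frac12\Phi(2h_2)$.

Symmetrization gives $\mathbb E\Phi(2h_1)\leqslant\mathbb E\Phi(4Z)$. This is at most $\mathbb E\Phi(8Z)$, because $t\mapsto\mathbb E\Phi(tZ)$ is even and convex.

For $h_2$, we symmetrize and then apply the contraction inequality, which allows an arbitrary additive function of $\theta$ inside the supremum [18, Lemma 5]:
$$\mathbb E\Phi(2h_2)\leqslant\mathbb E\Phi\Big(\frac8n\sum_i\varepsilon_i\psi(\langle\cdot,X_{2i-1}-X_{2i}\rangle)\Big)\leqslant\mathbb E\Phi\Big(\frac4n\sum_i\varepsilon_i(X_{2i-1}-X_{2i})\Big).$$
By convexity, this is at most $\mathbb E\Phi(\frac8n\sum_i\varepsilon_iX_{2i})$. Adding the missing independent centered terms bounds it by $\mathbb E\Phi(8Z)$.

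(c) For $|v|\leqslant\frac12$, the conjugate $\psi^*(v)$ is the Kullback–Leibler divergence from $\mathrm{Bernoulli}(\frac12+v)$ to $\mathrm{Bernoulli}(\frac12)$. It is at most the chi-square divergence $4v^2$, so $tv\leqslant\psi(t)+4v^2$. Integrate this inequality and add $\langle\theta,\rho\rangle\leqslant\tau\|\theta\|^2+\|\rho\|^2/(4\tau)$. ∎

## 3 Bounds for nodes drawn from the target

### 3.1 Bound in expectation

**Theorem 1 (Expected dual value).** *Let $\tau>0$, $\lambda_k=2^k\tau$, $c=2^{-17}$, and*
$$\Gamma=1+\sum_{k\geqslant0}2^{k/2}\exp\Big(-\frac{cn}{(k+1)^4\operatorname{df}_\infty(\lambda_k)}\Big).$$
*Then*
$$\mathbb EV\leqslant C\,\Gamma^2\,\frac{\operatorname{df}(\tau)}n.\tag{2}$$
*In particular, suppose that for some $K>0$ and $\gamma\in(0,1]$,*
$$\operatorname{df}_\infty(\lambda)\leqslant(K/\lambda)^\gamma\quad\text{for all }\lambda>0.\tag{3}$$
*Then, with $\tau=Kn^{-1/\gamma}$,*
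$$\mathbb ED_n^2\leqslant\mathbb E\operatorname{err}(\hat w)^2\leqslant C_\gamma\frac{\tau\operatorname{df}(\tau)}n .\tag{4}$$

Condition (3) is a form of the embedding condition used for kernel ridge regression [19]. It holds with $\gamma=1$ and $K=M^2$ whenever $\|X\|\leqslant M$.

By Lemma 1(c), the task is to write a noise vector as $S^*v$ plus a small remainder, with $v$ uniformly bounded. One ridge regression gives a function that is bounded only at most points. We clip it, and regress the clipped-off part with a larger ridge parameter.

**Lemma 2 (Bounded representation of Gaussian noise).** *Assume that $\operatorname{df}_\infty(\tau)<\infty$, and let $\xi\sim\mathcal N(0,\sigma^2\Sigma)$. Put*
$$b_k=\frac1{4(k+1)^2},\qquad \pi_k=2\exp\Big(-\frac{b_k^2}{2\sigma^2\operatorname{df}_\infty(\lambda_k)}\Big),\qquad\Gamma_0=1+\sum_{k\geqslant0}(2^{k+1}\pi_k)^{1/2}.$$
*Then $\xi=S^*v+\rho$, where $v$ and $\rho$ are functions of $\xi$ such that*
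$$|v|\leqslant\tfrac12,\qquad\mathbb E\|v\|_2^2\leqslant\sigma^2\operatorname{df}(\tau)\Gamma_0^2,\qquad\mathbb E\|\rho\|^2\leqslant\sigma^2\tau\operatorname{df}(\tau)\Gamma_0^2 .$$

**Proof.** The proof has three steps.

*Step 1: construction.* Let $Q_k=(\Sigma+\lambda_kI)^{-1}$ and $z_0=\xi$. Given $z_k$, let $u_k=SQ_kz_k$, let $v_k$ be $u_k$ clipped to $[-b_k,b_k]$, and let $z_{k+1}=S^*(u_k-v_k)$. Since $z_k=(\Sigma+\lambda_kI)Q_kz_k$,
$$z_k=S^*v_k+\lambda_kQ_kz_k+z_{k+1}.\tag{5}$$
Write $\xi=\sigma\Sigma^{1/2}g$ with $g$ standard Gaussian, and $z_k=\sigma\Sigma^{1/2}F_k(g)$. The map $U=S\Sigma^{-1/2}$ is an isometry, and $B_k=\Sigma Q_k$ is a contraction. With $\eta_k$ the soft-thresholding function at level $b_k$,
$$F_0(g)=g,\qquad u_k=\sigma UB_kF_k,\qquad F_{k+1}=\sigma^{-1}U^*\eta_k(u_k).$$
By induction, each $F_k$ is odd and 1-Lipschitz. Moreover, $\|F_{k+1}\|\leqslant\|B_k\|\,\|g\|\to0$. Summing (5) gives $\xi=S^*v+\rho$, with
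$$v=\sum_kv_k,\qquad\rho=\sum_k\lambda_kQ_kz_k,\qquad|v|\leqslant\sum_kb_k<\tfrac12 .$$

*Step 2: covariance of the clipped-off part.* For $P$-almost every $x$, the map $g\mapsto u_k(x)=\sigma\langle\Sigma^{1/2}Q_kx,F_k(g)\rangle$ is odd, with Lipschitz constant at most $\sigma\operatorname{df}_\infty(\lambda_k)^{1/2}$. Gaussian concentration [20] gives
$$\mathbb P(|u_k(x)|\geqslant b_k)\leqslant\pi_k.$$
Fix $h\in\mathbb R^m$, and consider
$$H(g)=\langle h,F_{k+1}(g)\rangle=\sigma^{-1}\int(Uh)\,\eta_k(u_k)\,dP.$$
Suppose $g$ moves by a distance $\epsilon$. Then $\eta_k(u_k)$ moves by at most $\sigma\epsilon$ in $L_2(P)$, and it is unchanged outside the set $\{|u_k|\geqslant b_k-\epsilon\sigma\operatorname{df}_\infty(\lambda_k)^{1/2}\}$. Apply the Cauchy–Schwarz inequality and let $\epsilon\downarrow0$. At every point where $H$ is differentiable, we obtain
$$\|\nabla H(g)\|^2\leqslant\int(Uh)^2\,1_{\{|u_k|\geqslant b_k\}}\,dP .$$
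The function $H$ is odd, hence centered. The Gaussian Poincaré inequality [20] and Fubini's theorem give $\mathbb EH^2\leqslant\pi_k\|h\|^2$. With the convention $\pi_{-1}=1$, we have shown that
$$\mathbb E[F_k\otimes F_k]\preccurlyeq\pi_{k-1}I\qquad\text{for all }k\geqslant0.$$

*Step 3: summation.* It follows that
$$\mathbb E\|v_k\|_2^2\leqslant\mathbb E\|u_k\|_2^2\leqslant\sigma^2\pi_{k-1}\operatorname{tr}B_k^2\leqslant\sigma^2\pi_{k-1}\operatorname{df}(\tau),$$
$$\mathbb E\|\lambda_kQ_kz_k\|^2\leqslant\sigma^2\pi_{k-1}\lambda_k^2\operatorname{tr}(\Sigma Q_k^2)\leqslant\sigma^2\pi_{k-1}2^k\tau\operatorname{df}(\tau).$$
Minkowski's inequality concludes the proof. ∎

**Proof of Theorem 1.** We may assume $\Gamma<\infty$. Then $X$ is bounded, and $\operatorname{df}_\infty(\tau)<\infty$.

*Step 1: Gaussian multipliers.* Let $G^*$ be the convex conjugate of $G$. Lemma 1(a) and (b) give $\mathbb EV\leqslant\frac12\mathbb EG^*(16Z)$. By Jensen's inequality, the right side can only increase if each $\varepsilon_j$ is replaced by $\sqrt{\pi/2}\,g_j$, with $g_j$ independent standard Gaussian variables. Given the data, the argument of $G^*$ is then Gaussian with covariance $\frac{\sigma^2}4\hat\Sigma$, where
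$$\hat\Sigma=\frac1n\sum_jX_j\otimes X_j,\qquad\sigma^2=\frac{512\pi}n .$$

*Step 2: replacing the sample covariance.* Let $R=(\hat\Sigma-4\Sigma)_+$ be the positive part, so that $\hat\Sigma\preccurlyeq4\Sigma+R$. Increasing the covariance of a centered Gaussian vector increases the expectation of any convex function. Hence
$$\mathbb EV\leqslant\tfrac12\mathbb EG^*(\xi+\xi'),$$
where, given the data, $\xi\sim\mathcal N(0,\sigma^2\Sigma)$ and $\xi'\sim\mathcal N(0,\frac{\sigma^2}4R)$ are independent. Appendix A shows that
$$\mathbb E\operatorname{tr}R\leqslant\tau\operatorname{df}(\tau)\Big(5+4\sum_{k\geqslant0}2^ke^{-2n/\operatorname{df}_\infty(\lambda_k)}\Big)\leqslant5\tau\operatorname{df}(\tau)\Gamma^2.\tag{6}$$

*Step 3: conclusion.* Decompose $\xi$ by Lemma 2. Our choice of $c$ ensures $\Gamma_0\leqslant2\Gamma$. By Lemma 1(c),
$$G^*(\xi+\xi')\leqslant4\|v\|_2^2+\frac{\|\rho\|^2+\|\xi'\|^2}{2\tau}.$$
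Taking expectations gives $\mathbb EV\leqslant10\sigma^2\operatorname{df}(\tau)\Gamma^2$, which is (2).

Under (3) with $\tau=Kn^{-1/\gamma}$, we have $n/\operatorname{df}_\infty(\lambda_k)\geqslant2^{\gamma k}$. Thus $\Gamma\leqslant C_\gamma$, and (4) follows from (1). ∎

### 3.2 Bound with high probability

The next result uses leverage at a single scale, with a sample-size condition of the same form as in [1]. It therefore also suits exponentially decaying spectra.

**Theorem 2 (High-probability bound).** *There is a universal $C$ such that, for all $\tau>0$ and $\delta\in(0,1)$, the following holds. If*
$$n\geqslant C\,(1+\operatorname{df}_\infty(\tau))\log\frac{2+\operatorname{df}(\tau)}\delta,$$
*then, with probability at least $1-\delta$,*
$$\frac{\operatorname{err}(\hat w)^2}{2\tau}\leqslant V\leqslant C\,\frac{\operatorname{df}(\tau)+\log(2/\delta)}n .$$

The proof, given in Appendix B, localizes to a sublevel set of $G$, where one clipping step suffices.

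## 4 Arbitrary kernels with an optimized sampling density

We now drop all assumptions on $\operatorname{df}_\infty$, so the kernel may be unbounded. The nodes are i.i.d. from a distribution $q$ that we choose. The quantities $\mu$, $\Sigma$ and $\operatorname{df}$ still refer to $p$.

**Theorem 3 (Convex weights for every kernel of finite trace).** *Let $\delta\in(0,1)$.*

*(a) For each $\tau>0$, there is a distribution $q$ with the following property. If $n\geqslant C(1+\operatorname{df}(\tau))\log\frac{2+\operatorname{df}(\tau)}\delta$, then, with probability at least $1-\delta$,*
$$D_n^2\leqslant C\tau\,\frac{\operatorname{df}(\tau)+\log(2/\delta)}n .$$

*(b) Suppose that $\operatorname{df}(\lambda)\leqslant(K/\lambda)^\gamma$ for all $\lambda>0$, with $\gamma\in(0,1]$. For each $n\geqslant32\log(2/\delta)$, there is a distribution $q$ such that, with probability at least $1-\delta$,*
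$$D_n^2\leqslant C_\gamma K(\delta n)^{-1/\gamma}.$$

For $\gamma<1$, the assumption in (b) holds whenever the $j$-th eigenvalue of $\Sigma$ is $O(j^{-1/\gamma})$. In that case [1] gives a squared error $O((n/\log n)^{-1/\gamma})$ with signed weights.

**Proof.** *Step 1: a ridge version of Lewis weights.* Let $\lambda_k=2^k\tau$. Choose numbers $N_k\in(0,\infty]$ such that
$$\sum_{k\geqslant0}\operatorname{df}(\lambda_k)/N_k\leqslant\tfrac14.\tag{7}$$
For a function $0\leqslant r\leqslant2$ of $y$, let $\Sigma_r=\mathbb E_p[r\,X\otimes X]$, and define
$$h_r=\sup_k\frac{\langle X,(\Sigma_r+\lambda_kI)^{-1}X\rangle}{N_k},\qquad\mathcal T(r)=\min\{2,h_r^{-1/2}\}.$$
The map $\mathcal T$ preserves order, so its iterates starting from $r=2$ decrease to a limit $r$. Along the iteration, the operators converge in trace norm and each quadratic form increases. The limit therefore commutes with the supremum, and $r=\mathcal T(r)$. Also $r>0$, because $N_k\lambda_k\geqslant4\lambda_k\operatorname{df}(\lambda_k)\geqslant4\tau\operatorname{df}(\tau)$ makes $h_r$ finite.

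On $\{r<2\}$ we have $1/r=rh_r$. Using $\Sigma_r\preccurlyeq2\Sigma$ and (7),
$$\zeta:=\mathbb E_p[1/r]\leqslant\frac12+\sum_k\frac{\operatorname{tr}[\Sigma_r(\Sigma_r+\lambda_kI)^{-1}]}{N_k}\leqslant\frac12+\sum_k\frac{2\operatorname{df}(\lambda_k)}{N_k}\leqslant1.$$
Set $\tilde r=\zeta r\leqslant2$ and $dq=dp/\tilde r$. Under $q$, the vector $\tilde X=\tilde rX$ is centered, with covariance $\zeta\Sigma_r$. Since $\zeta\Sigma_r+\lambda I\succcurlyeq\zeta(\Sigma_r+\lambda I)$ and $r^2h_r\leqslant1$, its degrees of freedom satisfy
$$\widetilde{\operatorname{df}}(\lambda)\leqslant2\operatorname{df}(\lambda),\qquad\widetilde{\operatorname{df}}_\infty(\lambda_k)\leqslant N_k .$$

*Step 2: normalization.* Let $\hat w$ and $\tilde V$ be the weights and value of Section 2.2 for $\tilde X_1,\dots,\tilde X_n$. By Hoeffding's inequality, $\frac1n\sum_j\tilde r(y_j)\geqslant\frac34$ except with probability $e^{-n/32}\leqslant\delta/2$.

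Suppose also that $\tilde V\leqslant\frac1{32}$. By (1) and Pinsker's inequality, $\hat w$ is within total variation distance $\frac18$ of the uniform weights. Hence $\sum_j\hat w_j\tilde r(y_j)\geqslant\frac12$. The convex weights $w_j\propto\hat w_j\tilde r(y_j)$ then satisfy
$$\operatorname{err}(w)^2\leqslant4\Big\|\sum_j\hat w_j\tilde X_j\Big\|^2\leqslant8\tau\tilde V.\tag{8}$$

*Step 3: choice of parameters.* For (a), take $N_0=4\operatorname{df}(\tau)$ and $N_k=\infty$ for $k\geqslant1$. Apply Theorem 2 to $\tilde X$ with $\delta/2$ in place of $\delta$. The resulting bound on $\tilde V$ is at most $\frac1{32}$ when the constant in the sample-size condition is large enough. Then (8) gives the claim.

For (b), let $\epsilon\in(0,1]$ and take
$$\tau=K(\epsilon n)^{-1/\gamma},\qquad N_k=\frac{4n\,2^{-\gamma k/2}}{1-2^{-\gamma/2}} .$$
Then $\operatorname{df}(\lambda_k)\leqslant\epsilon n2^{-\gamma k}$, so (7) holds. For $\tilde X$, the series $\Gamma$ is bounded in terms of $\gamma$ alone. Thus (2) gives $\mathbb E\tilde V\leqslant A_\gamma\epsilon$, with $A_\gamma\geqslant1$ depending only on $\gamma$. Choose $\epsilon=\delta/(64A_\gamma)$. Markov's inequality gives $\tilde V\leqslant\frac1{32}$ except with probability $\delta/2$, and (8) gives $D_n^2\leqslant\tau/4$. ∎

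**Remark (Leverage-score sampling fails).** Let $\epsilon<\frac12$. In dimension one, let $X$ equal $-\epsilon^{-2}$ with probability $\epsilon^2$, equal $(2-\epsilon-\epsilon^2)/\epsilon$ with probability $\epsilon$, and equal $-1$ otherwise. Then $X$ is centered, and $\operatorname{df}(\lambda)\leqslant1$ for all $\lambda$. The leverage-score density is proportional to $X^2$. Any mixture of it with $p$ gives mass at most $4\epsilon$ to the positive atom. With $n\leqslant1/(8\epsilon)$ nodes, we thus have $D_n\geqslant1$ with probability at least $\frac12$. The density used for signed weights in [1] therefore cannot replace $q$ in Theorem 3.

## 5 Lower bounds and comparison of rates

**Proposition 2 (Lower bounds for arbitrary real weights).** *Let $K>0$, $\gamma\in(0,1]$ and $n\geqslant4$.*

*(a) Let $\tau=Kn^{-1/\gamma}$ and $1\leqslant m\leqslant n/4$. There is a model in $\mathbb R^m$ satisfying (3), with $\|X\|^2\leqslant n\tau/2$ and all eigenvalues of $\Sigma$ in $[\tau/2,\tau]$, such that nodes drawn from $p$ give*
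$$\mathbb E\inf_{w\in\mathbb R^n}\operatorname{err}(w)^2\geqslant\frac{\tau m}{8n}\geqslant\frac{\tau\operatorname{df}(\tau)}{4n}.$$

*(b) There is a model with $\operatorname{df}(\lambda)\leqslant(K/\lambda)^\gamma$ for all $\lambda$, in which every rule with $n$ nodes has squared error at least $\frac12K(2n)^{-1/\gamma}$.*

**Proof.** (a) Let $s=n\tau/2$. Let $\varphi(y)$ equal $\sqrt s\,e_i$ with probability $2/n$ for each $i\leqslant m$, and $0$ otherwise. Then $\|X\|^2\leqslant s$, and the eigenvalues of $\Sigma$ belong to $\{\tau,\tau(1-2m/n)\}$. Hence
$$\operatorname{df}_\infty(\lambda)\leqslant\frac n{1+2\lambda/\tau}\leqslant n(\tau/\lambda)^\gamma=(K/\lambda)^\gamma.$$
Each $e_i$ is absent from the sample with probability $(1-2/n)^n\geqslant\frac1{16}$. When it is absent, coordinate $i$ contributes $4s/n^2=2\tau/n$ to the squared error, whatever the weights.

(b) Let $t=K(2n)^{-1/\gamma}$, and let $\varphi(y)$ be uniform on $\{\sqrt{2nt}\,e_i:i\leqslant2n\}$. Then $\Sigma\preccurlyeq tI$, so $\operatorname{df}(\lambda)\leqslant2nt/(t+\lambda)\leqslant(K/\lambda)^\gamma$. Any $n$ nodes miss at least $n$ coordinates, and each of these contributes $t/(2n)$. ∎

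Thus (4) is sharp up to a constant, and Theorem 3(b) has the best possible dependence on $n$. In both classes, signed weights cannot improve the worst-case rate.

**Bounded vectors.** Take $\gamma=1$ and $K=M^2$, and note that $\operatorname{df}(M^2/n)\leqslant\min\{m,n\}$. Theorem 1 and Proposition 2(a) give, for $n\geqslant4$ and up to universal constants,
$$\sup_{X\in\mathbb R^m,\ \mathbb EX=0,\ \|X\|\leqslant M}(\mathbb ED_n^2)^{1/2}\asymp\frac{M\sqrt{\min\{m,n\}}}n .$$
At any fixed confidence level, this improves the bound of [5] by a factor $\sqrt m$. Theorem 2, with $\tau$ of order $\frac{M^2}n\log\frac{2+m}\delta$, still gives $O(Mm/n)$ at confidence $1-2^{-m}$.

**Polynomial spectra.** Suppose that (3) holds with $K=1$, and that the $j$-th eigenvalue of $\Sigma$ is at most $j^{-1/\beta}$, where $0<\beta\leqslant\gamma$ and $\beta<1$. Then $\operatorname{df}(\tau)=O(\tau^{-\beta})$. Use (4), and Proposition 2(a) with $m=\lfloor\min\{\tau^{-\beta},n/4\}\rfloor$. The worst-case mean squared error over this class is of exact order
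$$n^{-1-(1-\beta)/\gamma}$$
for both convex and signed weights. In particular, any bounded kernel with this eigenvalue decay has $(\mathbb ED_n^2)^{1/2}=O(n^{-1+\beta/2})$, with no assumption on its eigenfunctions.

**Sobolev spaces.** Let the RKHS be $H^s$ on a bounded Lipschitz domain in $\mathbb R^d$, with $s>d/2$. Let $p$ have a density bounded away from zero, and put $\gamma=d/(2s)$. Apply the interpolation inequality $\|g\|_\infty\lesssim\|g\|_{H^s}^\gamma\|g\|_{L_2}^{1-\gamma}$ to $g=f-\mathbb E_pf$. This gives
$$\|g\|_\infty^2\lesssim\lambda^{-\gamma}\big(\operatorname{Var}_pf+\lambda\|f\|_{H^s}^2\big),$$
which is (3). Since $\operatorname{df}(\tau)\leqslant n$, the entropy weights have root mean squared error $O(n^{-s/d})$. This is the classical optimal rate among all rules with $n$ nodes.

**Unknown density ratios.** Suppose the nodes come from some $q$ with $dp/dq\leqslant B$. By rejection sampling, they contain $\lfloor n/(2B)\rfloor$ i.i.d. points from $p$, except with probability $e^{-n/(8B)}$. Adding points only enlarges the convex hull. Outside this event, $D_n$ therefore obeys the bounds above with $\lfloor n/(2B)\rfloor$ in place of $n$. This applies to the simplex-constrained minimizer used in [3], whose computation does not involve $dp/dq$.

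## 6 Conclusion

**Summary.** The value of the ridge entropy dual is at most of order $\operatorname{df}(\tau)/n$ well beyond the Gaussian model. Under a polynomial leverage bound, this holds down to the ridge parameter at which that bound equals $n$. Convex weights on random nodes consequently attain the minimax rates of signed weights. We made no attempt to optimize the constants, which are large.

**Extension to computable sampling densities.** The density in Theorem 3 is defined through population quantities. We have not analyzed how to approximate it from a pilot sample, as is done for leverage scores in [10].

## Appendix A. Proof of Eq. (6)

Fix $\lambda>0$. Let $Q=(\Sigma+\lambda I)^{-1}$, $L=\operatorname{df}_\infty(\lambda)$ and $t=n/L$. The matrices $W_j=L^{-1}(Q^{1/2}X_j)\otimes(Q^{1/2}X_j)$ satisfy $0\preccurlyeq W_j\preccurlyeq I$. Their sum $W$ has mean $t\Sigma Q$.

Let $\nu(\lambda)$ be the number of eigenvalues of $R$ larger than $4\lambda$. It is the number of positive eigenvalues of $\hat\Sigma-4(\Sigma+\lambda I)$. By Sylvester's law of inertia, it is also the number of eigenvalues of $W$ larger than $4t$.

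For independent symmetric matrices, $\mathbb E\operatorname{tr}e^{W}\leqslant\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{W_j})$ [21, Lemma 3.5.1]. Here $\log\mathbb Ee^{W_j}\preccurlyeq(e-1)\mathbb EW_j\preccurlyeq2\,\mathbb EW_j$. We subtract the identity, as in [21, Chapter 7], and use that the eigenvalues of $\Sigma Q$ lie in $[0,1]$:
$$(e^{4t}-1)\,\mathbb E\nu(\lambda)\leqslant\mathbb E\operatorname{tr}(e^W-I)\leqslant\operatorname{tr}(e^{2t\Sigma Q}-I)\leqslant(e^{2t}-1)\operatorname{df}(\lambda).$$
Hence $\mathbb E\nu(\lambda)\leqslant\operatorname{df}(\lambda)e^{-2n/\operatorname{df}_\infty(\lambda)}$.

By Weyl's inequality, the ordered eigenvalues of $R$ are at most those of $\hat\Sigma$. Also, $\min\{s,4\tau\}\leqslant5\tau s/(s+\tau)$ for $s\geqslant0$. Therefore
$$\operatorname{tr}R\leqslant5\tau\operatorname{tr}\big[\hat\Sigma(\hat\Sigma+\tau I)^{-1}\big]+\sum_{k\geqslant0}4\lambda_k\nu(\lambda_k).$$
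The first term is concave in $\hat\Sigma$, so its expectation is at most $5\tau\operatorname{df}(\tau)$. Since $\operatorname{df}(\lambda_k)\leqslant\operatorname{df}(\tau)$, Eq. (6) follows. ∎

## Appendix B. Proof of Theorem 2

Write $d=\operatorname{df}(\tau)$, $L=\operatorname{df}_\infty(\tau)$, $Q=(\Sigma+\tau I)^{-1}$ and $\ell=\log(2/\delta)$. Set
$$\kappa=384,\qquad t=\frac n{4\kappa^2L},\qquad s=C_0\frac{d+\ell}n,\qquad\mathcal K=\{G\leqslant s\},$$
where $C_0\geqslant4\kappa^2$ is a universal constant fixed in Step 3. When $C$ is large enough, the hypothesis ensures that $t\geqslant12$, that $e^{t/4}\geqslant d$, and that $L\ell/n$ is smaller than any prescribed universal constant.

*Step 1: norms on $\mathcal K$.* Let $\theta\in\mathcal K$, $f=S\theta$ and $a^2=\|f\|_2^2+\tau\|\theta\|^2$. The Cauchy–Schwarz inequality gives $\|f\|_\infty\leqslant\sqrt L\,a$. From $\log\cosh x\geqslant\sqrt{1+x^2}-1$ we get $\psi(x)\geqslant x^2/(8+2|x|)$. Hence $a^2\leqslant(8+2\sqrt L\,a)s$, and so
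$$a^2\leqslant\bar a^2:=16s+4Ls^2.$$

*Step 2: expected supremum.* Let $z=\kappa Z$ and $u=SQz$, and let $v$ be $u$ clipped to $[-\frac12,\frac12]$. Then $z=S^*v+\tau Qz+S^*(u-v)$, and $\|u\|_2^2+\tau\|Qz\|^2=\langle z,Qz\rangle$. Lemma 1(c) gives
$$\sup_{\theta\in\mathcal K}\langle\theta,z\rangle\leqslant s+4\langle z,Qz\rangle+\bar a\|u-v\|_2.\tag{9}$$
The middle term has expectation $4\kappa^2d/n\leqslant s$.

For $P$-almost every $x$, $u(x)$ is a sum of independent symmetric variables bounded by $\kappa L/n\leqslant1/t$. Its variance is at most $\kappa^2\langle x,Qx\rangle/n$. Using $\cosh b\leqslant1+b^2$ for $|b|\leqslant1$, and then convexity,
$$\mathbb E\cosh(tu(x))-1\leqslant\exp\Big(\frac t4\frac{\langle x,Qx\rangle}L\Big)-1\leqslant e^{t/4}\frac{\langle x,Qx\rangle}L.$$
For $b\geqslant0$, we have
$$\cosh(t(\tfrac12+b))-1\geqslant\cosh(t/2)(\cosh(tb)-1)\geqslant\tfrac14e^{t/2}t^2b^2.$$
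Combining the two bounds and integrating over $x$ gives $\mathbb E\|u-v\|_2^2\leqslant4t^{-2}e^{-t/4}d/L$. Since $d/(Lt)=4\kappa^2d/n\leqslant s$,
$$\bar a^2\,\mathbb E\|u-v\|_2^2\leqslant s^2\big(64t^{-1}e^{-t/4}+16t^{-2}de^{-t/4}\big)\leqslant s^2 .$$
The expectation of (9) is thus at most $3s$. Lemma 1(b) gives $\mathbb E\sup_{\mathcal K}\Delta_n\leqslant24s/\kappa=s/16$.

*Step 3: concentration.* We use Talagrand's inequality in the form of [22, Theorem 1.1]. Let $Y$ be the supremum of a separable sum of independent centered processes, each bounded by $b$, with total variance at most $\omega$. Then, with probability at least $1-e^{-\ell}$,
$$Y\leqslant2\,\mathbb EY+\sqrt{2\omega\ell}+4b\ell.$$
The process $\Delta_n$ is such a sum, over the pairs and the possible singleton. Before centering, a pair contributes at most $\frac2n\max\{|f(X_{2i-1})|,|f(X_{2i})|\}$ in absolute value. On $\mathcal K$ we may therefore take $b=4\sqrt L\,\bar a/n$ and $\omega=5\bar a^2/n$. Since $L\ell\leqslant n$, with probability at least $1-\delta$,
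$$\sup_{\mathcal K}\Delta_n\leqslant\frac s8+20\bar a\sqrt{\frac\ell n}\leqslant\frac s8+20s\Big(\frac{16}{C_0}+\frac{4L\ell}n\Big)^{1/2}\leqslant\frac s4,$$
where the last inequality holds for $C_0$ and $C$ large enough.

*Step 4: removing the localization.* On this event, Lemma 1(a) gives $J\leqslant s/4$ on $\mathcal K$, and $J\leqslant-s/4$ on $\{G=s\}$. Every segment from $0$ to a point outside $\mathcal K$ meets $\{G=s\}$. Since $J$ is concave and $J(0)=0$, it is negative outside $\mathcal K$. Hence $V\leqslant s/4$, and (1) completes the proof. ∎

## References

[1] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18(21):1–38, 2017.

[2] J. Huang, A. J. Smola, A. Gretton, K. M. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. In *Advances in Neural Information Processing Systems*, 2007.

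[3] Q. Liu and J. D. Lee. Black-box importance sampling. In *International Conference on Artificial Intelligence and Statistics*, 2017.

[4] S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. In *Advances in Neural Information Processing Systems*, 2022.

[5] S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature, 2026. arXiv:2605.05705.

[6] F. Bach. Regularized variational and spectral log-density-ratio estimation in the Gaussian location model, 2026. arXiv:2607.01895.

[7] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185:705–746, 2023.

[8] G. Migliorati and F. Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. *Journal of Approximation Theory*, 275:105706, 2022.

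[9] M. Ehler, M. Gräf, and C. J. Oates. Optimal Monte Carlo integration on closed manifolds. *Statistics and Computing*, 29:1203–1214, 2019.

[10] A. Chatalic, N. Schreuder, E. De Vito, and L. Rosasco. Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. *Journal of Machine Learning Research*, 26, 2025.

[11] D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44(3):1346–1371, 2024.

[12] J. Hainmueller. Entropy balancing for causal effects. *Political Analysis*, 20(1):25–46, 2012.

[13] D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *The Annals of Statistics*, 49(6):3206–3227, 2021.

[14] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108(2):363–369, 1990.

[15] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *Symposium on Theory of Computing*, 2015.

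[16] T. Mai, C. Musco, and A. Rao. Coresets for classification – simplified and strengthened. In *Advances in Neural Information Processing Systems*, 2021.

[17] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56(7):3491–3501, 2010.

[18] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[19] S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *Journal of Machine Learning Research*, 21(205):1–38, 2020.

[20] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[21] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2):1–230, 2015.

[22] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *The Annals of Probability*, 33(3):1060–1077, 2005.
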